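# The worst-case complexity of fully expressive approximate quantum support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate quantum support vector machines replace kernel optimization by a trainable circuit. Gentinetta, Thomsen, Sutter and Woerner conjectured that $\mathcal O(1/\varepsilon^3)$ circuit evaluations bring the decision function within $\varepsilon$ of its noiseless counterpart on the training set, independently of the number $M$ of training points. We show that this fails in the worst case when the feature states are accessible only through copies. Consider a fully expressive ansatz on $D$-dimensional feature states, and let $m=\min\{M,D\}$. For $M\ge24$, $D\ge4$ and small $\varepsilon$, approximating the optimal decision function requires $\Omega\big(M^2m^2/(\varepsilon^4\log^2m)\big)$ evaluations. This holds for smooth, decreasing, strongly convex losses, even with adaptive joint measurements and data separable with constant margin. For the cross-entropy loss we match the bound up to the factor $\log^2m$ whenever $D\le M^3/\varepsilon^2$. We also exhibit a restricted ansatz with two parameters for which no finite number of evaluations guarantees accuracy $\varepsilon<1/2$.

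## 1 Introduction

A quantum classifier is trained on measurement outcomes, so the number of times its circuits must be run is a basic measure of its cost. Quantum support vector machines (QSVMs) [2, 3] are a good place to study this cost, because their noiseless solution is well defined. Gentinetta, Thomsen, Sutter and Woerner [1] asked how many circuit evaluations are needed to reproduce the noiseless decision function within $\varepsilon$ at all $M$ training points. They compared three methods:

1. For the dual problem they proved $\mathcal O(M^{4.67}/\varepsilon^2)$, under an assumption on the data.
2. For the primal problem they obtained $\mathcal O(\min\{M^2/\varepsilon^6,1/\varepsilon^{10}\})$, under an assumption on the optimizer.
3. For the *approximate QSVM*, in which a trainable unitary and a parity measurement follow the feature map, they conjectured $\mathcal O(1/\varepsilon^3)$ [1, Section 4.4].

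Their experiments on the third model gave the exponent $2.9\pm0.3$ and showed no growth with $M$ or with the number of parameters. They suggested that it might be the only practical variant, and left its analytical complexity open, citing non-convexity as the obstacle.

We determine this complexity, up to a logarithmic factor, in the case where the ansatz contains every unitary. All local minima are then global, so one might expect this case to be benign. Nevertheless, the worst-case cost is quartic in $1/\varepsilon$ and at least quadratic in $M$. When the dimension of the feature states is comparable to $M$, it is quartic in $M$ as well, up to logarithms.

Later work on shot noise has treated robust training and shot allocation for kernel models [4, 5], and has settled the query complexity of kernel inference [6]. Work on learning measurements bounds the excess risk or the generalization error [7, 8, 9]. These results do not cover the decision values of a variational classifier, and we know of no earlier tight bound for them. Our lower bound also differs from barren plateaus [10], since $\Omega(M^2/\varepsilon^4)$ already holds for two feature qubits.

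**Results:** Table 1 collects the bounds. They are worst-case statements for a classifier without a bias term, where one circuit evaluation supplies one copy of an unknown feature state. The hard training sets depend on $M$ and $\varepsilon$, so there is no conflict with the fits obtained on the particular data of [1].

| setting | circuit evaluations | conditions |
|---|---|---|
| conjecture of [1] | $\mathcal O(1/\varepsilon^3)$ | |
| fully expressive, Theorem 3 | $\Omega\big(M^2m^2/(\varepsilon^4\log^2m)\big)$ | Assumption 1, $M\ge24$, $D\ge4$, small $\varepsilon$ |
| fully expressive, Theorem 7(i) | $\mathcal O(M^2mD/\varepsilon^4)$ | cross-entropy, single-copy measurements |
| fully expressive, Theorem 7(ii) | $\mathcal O(M^2m^2/\varepsilon^4+MD/\varepsilon^2)$ | cross-entropy, joint measurements |
| a two-parameter ansatz, Theorem 9 | no finite bound | cross-entropy, $M=3$, $\varepsilon<1/2$ |

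**Table 1: Complexity of approximate QSVM training.** Here $D$ is the dimension of the feature states and $m=\min\{M,D\}$.

Section 2 defines the model. Section 3 states the results and derives the lower bound from three lemmas. The remaining proofs are in Appendices A to C.

## 2 Approximate quantum support vector machines

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

### 2.1 The fully expressive ansatz

A training set consists of feature states $\psi_1,\dots,\psi_M\in\mathbb C^D$, with $D=2^q$, and labels $y_i\in\{\pm1\}$. The classifier appends one qubit in the state $|0\rangle$, applies a unitary $W$ and measures $Z^{\otimes(q+1)}$. Its decision values are $h_i(O_W)$, where

$$h_i(O)=\langle\psi_i|O|\psi_i\rangle,\qquad O_W=(I\otimes\langle0|)\,W^\dagger Z^{\otimes(q+1)}W\,(I\otimes|0\rangle).$$

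Training minimizes $\mathcal L(O_W)$, where $\mathcal L(O)=\sum_{i=1}^M\ell(y_ih_i(O))$.

**Assumption 1.** The loss $\ell:[-1,1]\to\mathbb R\cup\{+\infty\}$ is continuous and nonincreasing. On $(-1,1]$ it is finite and twice continuously differentiable, with $\inf\ell''>0$.

This covers the cross-entropy $\ell(z)=-\ln\frac{1+z}2$ used in [1], the square loss and the logistic loss. The ansatz is *fully expressive* if $W$ ranges over all unitaries. Let $\mathcal C$ be the convex set of Hermitian $D\times D$ matrices with $\|O\|\le1$.

**Lemma 2.** *For the fully expressive ansatz, $O_W$ ranges over $\mathcal C$. Every local minimizer $W$ of finite loss is global, and all minimizers have the same decision values $h_1^\star,\dots,h_M^\star$.*

*Proof.* Split the isometry $W(I\otimes|0\rangle)$ into two $D\times D$ blocks $V_\pm$ along the eigenspaces of $Z^{\otimes(q+1)}$. Then $V_\pm^\dagger V_\pm=(I\pm O_W)/2$, so $V_\pm=U_\pm\sqrt{(I\pm O_W)/2}$ with $U_\pm$ unitary. Keeping $U_\pm$ fixed and replacing $O_W$ by any $O\in\mathcal C$ gives an isometry that realizes $O$ and depends continuously on it. Nearby isometries extend to nearby unitaries. A local minimum in $W$ is therefore a local minimum of the convex function $\mathcal L$ on $\mathcal C$, and hence global. Uniqueness of the decision values follows from strict convexity of $\ell$. ∎

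### 2.2 The cost of training

A training algorithm knows the labels, the loss and the ansatz. One *circuit evaluation* gives it one copy of $\psi_i$, for a classical index $i$ that may depend on earlier outcomes. It may store copies and measure them jointly, and its computation is free. It has no other access to the feature map, so it cannot invert it or simulate it classically. This includes the optimizer of [1] and every other optimizer that works from runs of the variational circuit.

The algorithm outputs a classical description of some $O\in\mathcal C$. The output is *$\varepsilon$-accurate* if

$$\max_i|h_i(O)-h_i^\star|\le\varepsilon .$$

Let $R_{\rm tot}(M,D,\varepsilon)$ be the smallest budget of evaluations with which an algorithm achieves this with probability at least $2/3$ on every training set.

In [1] the reference is the limit of exact gradient descent started at the output. By Lemma 2, this gives $h^\star$ whenever the limit is a local minimum. Theorems 3 and 7 concern this case. Theorem 9 allows any stationary point as the reference.

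## 3 Analytical complexity

### 3.1 Lower bound

Fix orthonormal vectors $e_+,e_-\in\mathbb C^D$. Call a training set *separable* if $O=|e_+\rangle\langle e_+|-|e_-\rangle\langle e_-|$ satisfies $y_ih_i(O)\ge1/3$ for all $i$. Such a set also has constant margin in the feature space of the QSVM.

**Theorem 3.** *Let $\ell$ satisfy Assumption 1. There are $c,\varepsilon_0>0$, depending only on $\ell$, such that for all $M\ge24$, $D\ge4$ and $0<\varepsilon\le\varepsilon_0$ the fully expressive ansatz has*

$$R_{\rm tot}(M,D,\varepsilon)\ge c\,\frac{M^2m^2}{\varepsilon^4\log^2m},\qquad m=\min\{M,D\}.$$

*The bound also holds for algorithms that need only succeed on separable training sets.*

The proof has three steps. We first make one decision value respond to the trace norm of a hidden matrix. We then show that copies of the training states reveal no more than a noisy classical observation of that matrix. Finally, we show that such an observation does not determine the trace norm.

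**The training sets.** Let $r\ge1$ satisfy $r+3\le D$ and $8+16r\le M$. Put $w=\lfloor(M-8)/(16r)\rfloor$, so that $wr\ge M/48$. We work in a subspace $\operatorname{span}\{e_+,e_-,e_0\}\oplus\mathbb C^r$, where $e_0$ is a third orthonormal vector.

Let $F\in\mathbb R^{r\times2r}$ be a known matrix with unit columns $f_i$ and $FF^\top=2I$. Let $\Delta\in\mathbb C^{r\times2r}$ be an unknown matrix with columns $\delta_i$, and let $\lambda>0$ be small. Each row below stands for four normalized states, one for each choice of signs, and $i$ runs from $1$ to $2r$.

| vector | label | multiplicity |
|---|---|---|
| $\sqrt{3/4}\,e_+\pm\sqrt{1/4-\lambda}\,e_-\pm\sqrt\lambda\,e_0$ | $+1$ | $1$ |
| $\sqrt{1/4}\,e_+\pm\sqrt{3/4-\lambda}\,e_-\pm\sqrt\lambda\,e_0$ | $-1$ | $1$ |
| $\sqrt2\,e_+\pm e_0\pm(f_i+\delta_i)$ | $+1$ | $w$ |
| $\sqrt2\,e_-\pm e_0\pm f_i$ | $-1$ | $w$ |

We pad to size $M$ with copies of $(e_+,+1)$, and let $\psi_1$ be a state from the first row. To first order, the unknown $\Delta$ enters the loss through

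$$G=\frac w4\big(\Delta F^\top+F\Delta^\dagger\big).$$

Given $A\ge1$ and $\kappa,g>0$, we define two types of $\Delta$. Both require $w\|\Delta\|_F^2\le\kappa g$.

- **Type 0:** $\|G\|_1\le\kappa g$.
- **Type 1:** there are Hermitian matrices $G_1,X_1$ such that

$$\|G-G_1\|_1\le\kappa g,\qquad\|G_1\|_F\le Ag/\sqrt r,\qquad\|X_1\|\le1,$$
$$\operatorname{tr}[G_1(I-X_1)]\le-g,\qquad\langle f_i|X_1|f_i\rangle=0\ \text{ for all }i .$$

**Lemma 4.** *For every $A\ge1$ there are $\kappa\in(0,1]$ and $b,g_0>0$, depending only on $A$ and $\ell$, with the following property. For $g\le g_0$ and a suitable $\lambda=\lambda(g,\ell)$, training sets of both types are separable, and*

$$h_1^\star\le\tfrac12+b\sqrt g\quad\text{for type 0},\qquad h_1^\star\ge\tfrac12+3b\sqrt g\quad\text{for type 1}.$$

The mechanism is as follows. The last two rows of the table tie every $\langle f_i|O|f_i\rangle$ to $-\langle e_0|O|e_0\rangle$. The first two rows prefer $\langle e_0|O|e_0\rangle=-1$, but only with strength $\lambda^2$. At that point $O$ is the identity on $\mathbb C^r$, and the constraint $\|O\|\le1$ leaves no room to correlate with $G$. A matrix $G$ of type 1 makes it profitable to leave this point, which moves $h_1^\star$ by order $\lambda$. Accuracy $\varepsilon$ therefore resolves $G$ at the scale $\varepsilon^2$.

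**Reduction to a classical observation.** Now let $r=2n$. Kashin's theorem [18, Theorem 6.1] gives an orthogonal $n\times n$ matrix $U$ with $\sum_j(|x_j|+|(Ux)_j|)\ge c'\sqrt n\|x\|$ for all $x\in\mathbb R^n$, where $c'>0$ is absolute. Let $F$ be block diagonal with two blocks $(I\;\,U^\top)$. Then each $f_i$ lies in one summand of $\mathbb C^n\oplus\mathbb C^n$, and for an absolute $c_0>0$,

$$\sum_{i=1}^{2r}|f_i^\top x|\ge c_0\sqrt r\,\|x\|\qquad(x\in\mathbb R^r).\tag{1}$$

View $\mathcal V=\mathbb C^{r\times2r}$ as a real inner product space with $\langle u,v\rangle=\operatorname{Re}\operatorname{tr}u^\dagger v$. It splits orthogonally into

$$\mathcal S=\{HF:H=H^\dagger\},\qquad\mathcal N=\{B:BF^\top+FB^\dagger=0\}.$$

For Hermitian $H$ and a standard Gaussian vector $B$ in $\mathcal N$, set

$$\Delta=\sigma(HF+B),\qquad\text{so that}\qquad G=w\sigma H.\tag{2}$$

The mask $B$ does not affect $G$. It prevents an algorithm from profiting by measuring a few training states very precisely. Put $\sigma_0=c_0/6$, and let $\Xi$ be a standard Gaussian Hermitian $r\times r$ matrix for the Frobenius inner product.

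**Lemma 5.** *Let $r\sigma^2\le1/1600$, and consider a test that uses at most $3r/(8\sigma^2)$ evaluations. Let $P(H)$ be its acceptance probability on the training set given by (2), averaged over $B$. There is a measurable function $T$ with values in $[0,1]$ such that $|P(H)-\mathbb E\,T(H+\sigma_0\Xi)|\le0.01$ for all $H$.*

**Hiding the trace norm.** The last step is classical.

**Lemma 6.** *There is an absolute $A\ge1$ with the following property. Let $\kappa\in(0,1]$, let $g$ be sufficiently small in terms of $\kappa$, and let $r=2n\ge1000$. There are a number*

$$\sigma=\Theta\!\left(\frac{g\log r}{w\,r^{3/2}}\right),$$

*with implied constants depending only on $\kappa$, and two distributions $\pi_0,\pi_1$ of $H$ such that:*

1. *for $H\sim\pi_j$, the matrix $\Delta$ in (2) has type $j$ with probability at least $0.96$;*
2. *the two laws of $H+\sigma_0\Xi$ have total variation distance at most $0.01$.*

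Lemma 6 uses priors with matching moments, a method from [11, 12], and the second-moment calculation for spiked matrices, as in [15]. Moment matching for spectra also underlies the nearly quadratic lower bound for quantum spectrum estimation [13] and the sketching bounds of [14]. Lemma 5 draws on the correspondence between pure states and coherent states [16], and is similar in spirit to random purification [17]. It has to handle an additional difficulty, namely that the learner chooses adaptively which of many pure states to measure.

*Proof of Theorem 3.* Take $A$ from Lemma 6, then $\kappa$ and $b$ from Lemma 4, and put $g=(2\varepsilon/b)^2$. The state $\psi_1$ is known. By Lemma 4, comparing $h_1(O)$ with $\frac12+4\varepsilon$ identifies the type from any $\varepsilon$-accurate output $O$. Let $n=\lfloor m/48\rfloor$.

Suppose $n\ge500$ and take $r=2n$. By Lemma 6(1), a successful algorithm gives a test that accepts with probability at least $0.64$ under $\pi_1$ and at most $0.36$ under $\pi_0$. We have $r\sigma^2=\mathcal O(g^2)$, so Lemma 5 applies for small $\varepsilon_0$. If the test used at most $3r/(8\sigma^2)$ evaluations, Lemmas 5 and 6(2) would bound the difference of these probabilities by $0.03$. Hence its budget exceeds

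$$\frac{3r}{8\sigma^2}=\Omega\!\left(\frac{(wr)^2r^2}{g^2\log^2r}\right)=\Omega\!\left(\frac{M^2m^2}{\varepsilon^4\log^2m}\right).$$

If $n<500$, then $m$ is bounded, and we take $r=1$ and $F=(1\;\,1)$. The matrix $\Delta=0$ has type 0. For $g\le\kappa/2$, the matrix $\Delta=-(g/w)F$ has type 1, with $G_1=G=-g$ and $X_1=0$. All unknown states are images of a single state under known unitaries, and its two versions have infidelity at most $g^2/(4w^2)$. The trace distance between $N$ copies is thus at most $\sqrt N\,g/(2w)$. It must be at least $1/3$, so $N=\Omega(w^2/g^2)=\Omega(M^2/\varepsilon^4)$. ∎

### 3.2 Upper bound

**Theorem 7.** *Consider the fully expressive ansatz with the cross-entropy loss, and let $0<\varepsilon\le1$.*

*(i) Non-adaptive single-copy measurements achieve $R_{\rm tot}=\mathcal O(M^2mD/\varepsilon^4)$.*

*(ii) Joint measurements achieve $R_{\rm tot}=\mathcal O(M^2m^2/\varepsilon^4+MD/\varepsilon^2)$.*

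The algorithm for (i) estimates each feature state from measurements in random bases, and then minimizes the loss for the estimates. The difficulty is that the cross-entropy has unbounded slope. Appendix B shows that the optimality condition and the purity of the states together compensate for this.

**Remark 8.** In the range of Theorem 3, the two theorems agree up to the factor $\log^2m$ whenever $D\le M^3/\varepsilon^2$. For $D\le M$, single-copy measurements already attain this. The cost is then $dM^2/\varepsilon^4$ up to logarithms, where $d=4D^2$ is the dimension of the unitary group. In particular, it grows with the number of parameters.

### 3.3 A restricted ansatz

One might hope that a small ansatz is always cheaper. The following example, proved in Appendix C, rules out any bound that holds for every ansatz.

**Theorem 9.** *There is a five-qubit ansatz with two parameters for which the following holds with the cross-entropy loss. Let $\varepsilon<1/2$, and consider any algorithm with a finite budget of evaluations. Then there is a training set of size three on which, with probability greater than $1/3$, the output is $\varepsilon$-accurate relative to no stationary point of finite loss.*

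## 4 Conclusion

The scaling $\mathcal O(1/\varepsilon^3)$ is not a worst-case guarantee for approximate QSVMs trained from copies of their feature states. For a fully expressive ansatz, the cross-entropy loss and fixed $D\ge4$, the complexity is $\Theta(M^2/\varepsilon^4)$. For $M\le D\le M^3/\varepsilon^2$ it is $M^4/\varepsilon^4$, up to a factor $\log^2M$. The cost arises although all local minima are global, because the optimal decision values can respond to the square root of a perturbation of the data.

The logarithmic gap remains open, as does the optimal single-copy cost for $D\gg M$. Our hard training sets are classified perfectly by a fixed, known observable. Reproducing the noiseless decision function can thus be far more expensive than classifying well, and it would be useful to identify natural conditions on the data that exclude this.

## A Rigorous analysis of the lower bound

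### A.1 Justification of Lemma 4

Assumption 1 implies $\ell'(1/2)<0$. Define $\varphi$ by

$$\frac{\ell(1/2+s)-\ell(1/2)}{|\ell'(1/2)|}=-s+\varphi(s).$$

There are $c_1,C_1>0$ such that $\varphi(s)\ge c_1s^2$ on its whole domain and $\varphi(s)\le C_1s^2$ for $|s|\le1/2$. Set $\lambda=\sqrt{g/(8C_1)}$. For small $g_0$, both types satisfy $\lambda\le1/6$ and $\|\delta_i\|\le1/3$. Hence $\beta_i=\|f_i+\delta_i\|^2-1$ obeys $|\beta_i|\le3\|\delta_i\|\le1$.

The separating observable has margins $\frac12+\lambda$, $\frac12-\lambda$, $\frac2{4+\beta_i}$ and $\frac12$ on the four rows of the table, and margin $1$ on the padding. All are at least $1/3$.

**Reduction by symmetry.** Changing the sign of $e_+$, $e_-$ or $e_0$ permutes the labelled states, up to phases. By convexity, averaging a minimizer over these symmetries gives a minimizer. We may thus restrict to observables that act on the data subspace as

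$$O=(1-\xi_+)\oplus(\xi_--1)\oplus(t-1)\oplus X,\qquad\xi_\pm,t\in[0,2],\quad\|X\|\le1,$$

in the order $e_+,e_-,e_0,\mathbb C^r$. The four states of a row then share one margin $yh$. Write the margins as $\frac12+s_+$, $\frac12+s_-$, $\frac12+s_i^+$ and $\frac12+s_i^-$. Direct calculation gives

$$\begin{aligned}
s_+&=\lambda t-\tfrac34\xi_++(\tfrac14-\lambda)\xi_-,\\
s_-&=-\lambda t+\tfrac14\xi_+-(\tfrac34-\lambda)\xi_-,\\
(4+\beta_i)s_i^+&=-2\xi_++t-1+\langle f_i+\delta_i|X|f_i+\delta_i\rangle-\beta_i/2,\\
4s_i^-&=-2\xi_--t+1-\langle f_i|X|f_i\rangle .
\end{aligned}\tag{3}$$

Let $\xi=\xi_++\xi_-$. Summing the linear terms with (3) shows that, up to a constant independent of $O$, the loss $\mathcal L/(4|\ell'(1/2)|)$ equals

$$\begin{aligned}
\Lambda={}&\operatorname{tr}[G(I-X)]+(\tfrac12+wr)\xi+\Lambda_{\rm pad}+\varphi(s_+)+\varphi(s_-)\\
&+w\sum_i\Big[\varphi(s_i^-)+\varphi(s_i^+)+\tfrac14\beta_is_i^+-\tfrac14\langle\delta_i|X|\delta_i\rangle\Big].
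\end{aligned}$$

The padding term $\Lambda_{\rm pad}$ is nonnegative and vanishes when $\xi_+=0$.

**Two estimates.** Below, $C_2$ is a sufficiently large constant depending only on $\ell$. Since $c_1s^2+\beta s/4\ge-\beta^2/(64c_1)$ and $w\|\Delta\|_F^2\le\kappa g$, every such $O$ satisfies

$$\Lambda\ge\operatorname{tr}[G(I-X)]+\tfrac12\xi+c_1s_+^2+c_1\sum_i(s_i^-)^2-C_2\kappa g.\tag{4}$$

Suppose in addition that $\xi=0$ and $\langle f_i|X|f_i\rangle=1-t$ for all $i$. Then (3) gives $s_\pm=\pm\lambda t$, $s_i^-=0$ and $|s_i^+|\le\frac32\|\delta_i\|$. Therefore

$$\Lambda\le\operatorname{tr}[G(I-X)]+\tfrac14gt^2+C_2\kappa g.\tag{5}$$

**Type 1.** Apply (5) with $X=X_1$ and $t=1$, and apply (4) to a minimizer. Replacing $G$ by $G_1$ costs at most $2\kappa g$ in each. For small $\kappa$, the minimizer thus satisfies

$$\operatorname{tr}[G_1(I-X)]+\tfrac12\xi+c_1\sum_i(s_i^-)^2\le-\tfrac34g+(4+2C_2)\kappa g\le-\tfrac12g .$$

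Put $\tau=\operatorname{tr}(I-X)/r\in[0,2]$. From $0\preceq I-X\preceq2I$ we get $\|I-X\|_F^2\le2r\tau$, and so $|\operatorname{tr}[G_1(I-X)]|\le Ag\sqrt{2\tau}\le2Ag$. It follows that

$$\tau\ge\frac1{8A^2},\qquad\xi\le4Ag,\qquad|s_i^-|\le\sqrt{2Ag/c_1}.$$

Averaging the last line of (3) over $i$ and using $FF^\top=2I$ gives $t=\tau-2\xi_--\frac2r\sum_is_i^-$. For small $g_0$ we obtain $t\ge1/(16A^2)$, and then

$$h_1^\star-\tfrac12=s_+\ge\lambda t-\xi\ge\frac{\lambda}{20A^2}=3b\sqrt g,\qquad b:=\frac1{60A^2\sqrt{8C_1}}.$$

**Type 0.** Apply (5) with $X=I$ and $t=0$. By (4), the minimizer satisfies $c_1s_+^2\le(2+2C_2)\kappa g$. Since $b$ does not depend on $\kappa$, we can decrease $\kappa$ until this gives $s_+\le b\sqrt g$. ∎

### A.2 Justification of Lemma 5

We use two standard facts about bosonic Gaussian states with phase space $\mathcal V$ [19, Chapter V]. Let $V$ be a real quadratic form on $\mathcal V$. A state with mean $\mu$ and covariance $V$, meaning characteristic function $\exp(\mathrm i\langle u,\mu\rangle-V(u)/2)$, exists if and only if

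$$V(u)+V(v)\ge2\langle u,\mathrm iv\rangle\qquad\text{for all }u,v\in\mathcal V.\tag{6}$$

In this normalization, the coherent state with amplitude $\alpha$ has mean $2\alpha$ and covariance $\|u\|_F^2$.

**From copies to coherent states.** Each unknown training state is obtained by a known unitary from the normalization of some $v_i=\sqrt2e_++e_0+f_i+\delta_i$. A *pulse of kind $i$* is the multimode coherent state with amplitude $v_i/(2\sigma)$. Measuring its total particle number leaves a Poisson number of copies of $v_i/\|v_i\|$, with mean at least $3/(4\sigma^2)$. By Chebyshev's inequality, a pulse yields fewer than $3/(8\sigma^2)$ copies with probability at most $16\sigma^2/3$.

Simulate the test as follows. Start with one pulse of each kind, and draw another whenever a requested copy is out of stock. Reject if more than $3r$ pulses would be needed. This can happen only after $r+1$ pulses have been used up, which exceeds the budget unless one of them was short. The acceptance probability therefore changes by at most $3r\cdot16\sigma^2/3\le0.01$. We show that the simulated test has acceptance probability exactly $\mathbb E\,T(H+\sigma_0\Xi)$.

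**Fixing the pulse counts.** The simulation ends with a count vector $k$, where $k_i\ge1$ and $\sum_ik_i\le3r$, and an answer $o\in\{0,1\}$. For fixed $k$, the probability of $(k,o)$ is that of a measurement outcome on $k_i$ pulses of each kind. Indeed, one can run the simulation on this supply and check whether it uses exactly these pulses and answers $o$.

Let $K=\operatorname{diag}(k)$. Beam splitters and known displacements turn the supply into vacuum modes and the coherent state with amplitude $\frac12(HF+B)K^{1/2}$. Averaging over $B$ gives

$$\Pr(k,o\mid H)=\operatorname{tr}[\Pi_{k,o}\,\rho_k(H)],\qquad0\preceq\Pi_{k,o}\preceq I,$$

where $\Pi_{k,o}$ does not depend on $H$. The state $\rho_k(H)$ is Gaussian, with mean $HFK^{1/2}$ and covariance

$$V_k(u)=\|u\|_F^2+\|(uK^{1/2})_{\mathcal N}\|_F^2 .$$

Here and below, the subscripts $\mathcal N$ and $\mathcal S$ denote orthogonal projections.

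**Removing classical noise.** We claim that $V_k'(u)=V_k(u)-2\sigma_0^2\|(uK^{1/2})_{\mathcal S}\|_F^2$ still satisfies (6). Write $uK^{1/2}=H_1F+B_1$ and $vK^{1/2}=H_2F+B_2$, with $H_j$ Hermitian and $B_j\in\mathcal N$. Then

$$\begin{aligned}
V_k'(u)+V_k'(v)-2\langle u,\mathrm iv\rangle={}&\|u-\mathrm iv\|_F^2+\|B_1\|_F^2+\|B_2\|_F^2\\
&-4\sigma_0^2\big(\|H_1\|_F^2+\|H_2\|_F^2\big).
\end{aligned}\tag{7}$$

By the Cauchy–Schwarz inequality and (1), every $x\in\mathbb R^r$ satisfies

$$\sum_i\frac{(f_i^\top x)^2}{k_i}\ge\frac{\big(\sum_i|f_i^\top x|\big)^2}{\sum_ik_i}\ge\frac{c_0^2}3\|x\|^2 .$$

Thus $FK^{-1}F^\top\succeq(c_0^2/3)I$. Moreover $K\succeq I$ and

$$(H_1-\mathrm iH_2)FK^{-1/2}=(u-\mathrm iv)-B_1K^{-1/2}+\mathrm iB_2K^{-1/2}.$$

The three positive terms in (7) therefore sum to at least

$$\tfrac13\|(H_1-\mathrm iH_2)FK^{-1/2}\|_F^2\ge\tfrac{c_0^2}9\|H_1-\mathrm iH_2\|_F^2=4\sigma_0^2\big(\|H_1\|_F^2+\|H_2\|_F^2\big).$$

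The last equality uses that $H_1$ and $H_2$ are Hermitian. This proves the claim.

**The classical test.** Let $\omega_k(H)$ be the Gaussian state with mean $HFK^{1/2}$ and covariance $V_k'$. Since $\Xi F/\sqrt2$ is standard Gaussian in $\mathcal S$, comparing characteristic functions gives $\rho_k(H)=\mathbb E\,\omega_k(H+\sigma_0\Xi)$. The noise level is the same for every $k$. Hence the functions

$$T_o(H)=\sum_k\operatorname{tr}[\Pi_{k,o}\,\omega_k(H)]$$

satisfy $\mathbb E\,T_o(H+\sigma_0\Xi)=\Pr(o\mid H)$. They are nonnegative, bounded and continuous. Convolution with a Gaussian is injective on bounded continuous functions, and it maps $T_0+T_1$ to the constant $1$. So $T_0+T_1=1$, and $T=T_1$ takes values in $[0,1]$. ∎

### A.3 Justification of Lemma 6

An $n\times n$ matrix of independent uniform signs has expected operator norm at most $C\sqrt n$, for an absolute $C\ge1$ [20]. Set

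$$A_0=100C^2,\qquad A=4A_0^2,\qquad L=\lceil\log_2(100n)\rceil,$$
$$a=\frac{\kappa}{800A_0L},\qquad\vartheta=\sigma_0\sqrt{n/8},\qquad\sigma=\frac{2A_0g}{w\vartheta an}.$$

Then $\sigma$ has the stated order, and $a<1/(4L)$.

**Matching moments.** Let $J=\{x:1/(4L)\le|x|\le1\}$, and let $p$ be a polynomial of degree less than $L$. Bernstein's inequality gives $|p'|\le2L\max_{[-1,1]}|p|$ on $[-\frac12,\frac12]$. It follows that $\max_{[-1,1]}|p|\le2\max_J|p|$, and then that

$$\Big|\frac a2\big(p(a)-p(-a)\big)\Big|\le4a^2L\max_J|p| .$$

By the Hahn–Banach and Riesz theorems, the functional on the left is represented by a signed measure on $J$ of total variation at most $4a^2L$. Dividing that measure by $x$ gives a signed measure $\nu=\nu^+-\nu^-$ on $J$ with

$$\int x^l\,d\nu=\frac{a^l+(-a)^l}2\quad(1\le l\le L),\qquad\int|x|\,d|\nu|\le4a^2L,\qquad|\nu|(J)\le16a^2L^2<1 .$$

Let $\mu_0$ be $\frac12\nu^+$, and let $\mu_1$ be $\frac12\nu^-$ plus mass $\frac14$ at each of $\pm a$. Complete both to probability measures with an atom at $0$. Their first $L$ moments agree, and $\int_J|x|\,d\mu_j\le2a^2L$.

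Define $\pi_j$ as the law of

$$H=\vartheta\sum_{k=1}^nx_kS_k,\qquad S_k=\begin{pmatrix}0&u_kv_k^\top\\v_ku_k^\top&0\end{pmatrix},$$

where $x_k\sim\mu_j$, the vectors $u_k,v_k$ are uniform in $\{\pm n^{-1/2}\}^n$, and all are independent.

**Indistinguishability.** Consider a single summand. Let $p_j$ be the density of $\vartheta xS+\sigma_0\Xi$, with $x\sim\mu_j$, relative to the law of $\sigma_0\Xi$. Under that law, the likelihood ratios of two fixed shifts $Y,Y'$ have inner product $\exp(\operatorname{tr}[YY']/\sigma_0^2)$. For an independent copy $S'$ of $S$ we have $\operatorname{tr}[SS']=2(u^\top u')(v^\top v')$. Expanding the exponential gives

$$\mathbb E(p_1-p_0)^2=\sum_{l>L}\frac{\big(\int x^l\,d(\mu_1-\mu_0)\big)^2}{l!}\Big(\frac n4\Big)^l\big(\mathbb E(u^\top u')^l\big)^2\le4\sum_{l>L}4^{-l}.$$

Here we used that the odd moments of $u^\top u'$ vanish, while the even ones are at most $(l-1)!!\,n^{-l/2}\le\sqrt{l!}\,n^{-l/2}$.

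The two laws are thus within $2^{-L}$ in total variation. Adding the other, independent summands cannot increase this distance. Replacing the $n$ summands one at a time gives distance at most $n2^{-L}\le0.01$, which proves part 2.

**The types.** The $S_k$ are independent and centered, and $\dim\mathcal N=3r^2$. Hence

$$\mathbb E\,w\|\Delta\|_F^2\le w\sigma^2(4n\vartheta^2+3r^2)=\mathcal O\Big(\frac{g^2L^2}{wr}\Big)=\mathcal O(g^2).$$

For small $g$, Markov's inequality gives $w\|\Delta\|_F^2\le\kappa g$ with probability at least $0.99$.

Put $\bar x_k=x_k/a$ if $|x_k|=a$, and $\bar x_k=0$ otherwise. By (2), $G=\frac{2A_0g}{an}\sum_kx_kS_k$. Define

$$G_1=\frac{2A_0g}n\sum_k\bar x_kS_k,\qquad X_1=\frac1{A_0}\sum_k\bar x_kS_k .$$

Since $\|S_k\|_1=2$, we have $\mathbb E\|G-G_1\|_1\le8A_0aLg=\kappa g/100$. So $\|G-G_1\|_1\le\kappa g$ with probability at least $0.99$. Under $\pi_0$ we have $G_1=0$, which settles type 0.

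Under $\pi_1$, let $Q=\sum_k\bar x_ku_kv_k^\top$. Its norm is at most the product of the norms of the independent matrices $(u_1\cdots u_n)$ and $(v_1\cdots v_n)$. Hence $\|Q\|\le A_0$ with probability at least $0.99$. Furthermore,

$$\|Q\|_F^2=\sum_k\bar x_k^2+2\sum_{k<l}\bar x_k\bar x_l(u_k^\top u_l)(v_k^\top v_l)$$

is a sum of uncorrelated terms, with mean $n/2$ and variance at most $n/4+2$. For $n\ge500$, Chebyshev's inequality gives $\|Q\|_F^2\ge n/4$ with probability at least $0.99$. On these two events,

$$\|X_1\|\le1,\qquad\|G_1\|_F\le\sqrt r\,\frac{2A_0^2g}n=\frac{Ag}{\sqrt r},\qquad\operatorname{tr}[G_1(I-X_1)]=-\frac{4g}n\|Q\|_F^2\le-g .$$

Finally, $\langle f_i|X_1|f_i\rangle=0$, because $X_1$ is block off-diagonal and each $f_i$ lies in one block. A union bound over the four events proves part 1. ∎

## B Rigorous analysis of the upper bound

### B.1 Justification of Theorem 7(i)

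**State estimation.** Measure $R$ copies of $\psi$ in independent Haar-random bases, with outcomes $v_1,\dots,v_R$, and put $\widehat L=\frac{D+1}R\sum_j|v_j\rangle\langle v_j|-I$. By [21], there are absolute $c,C>0$ such that

$$\Pr\big[\|\widehat L-|\psi\rangle\langle\psi|\|\ge t\big]\le2e^{CD-cRt^2}\qquad(0<t\le1).\tag{8}$$

Let $\hat\psi$ be the top eigenvector of $\widehat L$. By the Davis–Kahan theorem, the sine of its angle to $\psi$ is at most $2\|\widehat L-|\psi\rangle\langle\psi|\|$.

Do this for each training state, and write $\hat\psi_i=\gamma_i\psi_i+u_i$ with $\gamma_i\ge0$ and $u_i\perp\psi_i$. Integrating (8) gives $\mathbb E\|u_i\|^2\le\eta^2$ with $\eta^2=\mathcal O(D/R)$. The reflection about $\psi_i$ preserves the law of the estimate, so the independent vectors $\gamma_iu_i$ have mean zero.

The algorithm outputs a minimizer $\widehat O\in\mathcal C$ of the loss $\widehat{\mathcal L}$ computed from the $\hat\psi_i$.

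**Optimality.** Put $E_y=(I+yO)/2$ and $p_i(O)=\langle\psi_i|E_{y_i}|\psi_i\rangle$, and define $\hat p_i(O)$ in the same way from $\hat\psi_i$. Fix a minimizer $O^\star$ of $\mathcal L$, and let $p_i=p_i(O^\star)>0$. Define

$$x_i(O)=\frac{p_i(O)}{p_i}-1,\qquad d_i(O)=\frac{\hat p_i(O)-p_i(O)}{p_i}.$$

First-order optimality, and its special case $O=0$, give

$$\sum_ix_i(O)\le0\quad(O\in\mathcal C),\qquad\sum_i\frac1{p_i}\le2M.\tag{9}$$

Let $\tau=\varepsilon/4$ and $\mathcal B=\{O\in\mathcal C:\|x(O)\|\le\tau\}$. On $\mathcal B$ we have $\|E_{y_i}\psi_i\|^2\le p_i(O)\le2p_i$.

**The noise on $\mathcal B$.** Expanding $\hat\psi_i$ gives

$$\big|\hat p_i(O)-p_i(O)-2\gamma_i\operatorname{Re}\langle u_i|E_{y_i}|\psi_i\rangle\big|\le\|u_i\|^2 .$$

Let $S=\sum_i\|u_i\|^2/p_i$, so that $\mathbb ES\le2M\eta^2$ by (9). On $\mathcal B$ we obtain

$$\|d\|\le2\sqrt{2S}+S,\qquad\Big|\sum_id_i\Big|\le S+2\sum_{y=\pm1}|\operatorname{tr}E_yY_y|,$$

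where $Y_y=\sum_{i:y_i=y}\gamma_i|\psi_i\rangle\langle u_i|/p_i$.

Let $\Sigma_y=\sum_{i:y_i=y}|\psi_i\rangle\langle\psi_i|/p_i^2$. It has rank at most $m$, and its range contains that of $Y_y$. With the inverse taken on this range,

$$|\operatorname{tr}E_yY_y|\le\|E_y\Sigma_y^{1/2}\|_F\,\|\Sigma_y^{-1/2}Y_y\|_F .$$

On $\mathcal B$, the square of the first factor is at most $\sum_i2/p_i\le4M$. The second factor does not depend on $O$. Since $\mathbb E\,Y_yY_y^\dagger\preceq\eta^2\Sigma_y$, its mean square is at most $\eta^2m$. Therefore

$$\mathbb E\sup_{\mathcal B}\Big|\sum_id_i\Big|\le2M\eta^2+8\eta\sqrt{Mm}.$$

Choose $R=\mathcal O(MmD/\varepsilon^4)$ so that $\eta\sqrt{Mm}$ is a sufficiently small multiple of $\tau^2$. By Markov's inequality, with probability at least $0.9$,

$$\|d\|\le\tau/10\quad\text{and}\quad\Big|\sum_id_i\Big|\le\tau^2/100\qquad\text{on all of }\mathcal B.\tag{10}$$

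**Localization.** We have $\widehat{\mathcal L}(O)-\mathcal L(O^\star)=-\sum_i\ln(1+x_i+d_i)$, and

$$-z+z^2/4\le-\ln(1+z)\le-z+z^2\qquad(|z|\le1/2).$$

By (9) and (10), this difference is at most $0.02\,\tau^2$ at $O^\star$, and at least $0.19\,\tau^2$ wherever $\|x(O)\|=\tau$. Convexity of $\widehat{\mathcal L}$ forces $\widehat O\in\mathcal B$. Hence $|h_i(\widehat O)-h_i^\star|=2p_i|x_i(\widehat O)|\le\varepsilon$ for all $i$, at a cost of $MR$ evaluations. ∎

On the same event, the numbers $\hat h_i=\langle\hat\psi_i|\widehat O|\hat\psi_i\rangle$, which the algorithm knows, satisfy $|\hat h_i-h_i^\star|=2p_i|x_i+d_i|\le\varepsilon$. The proof does not require $D$ to be a power of two.

### B.2 Justification of Theorem 7(ii)

By part (i) we may assume $D>M$. Choose $\psi_i'\in\mathbb C^M$ with the same Gram matrix as the $\psi_i$. For every unitary $U$ on $\mathbb C^M$, the states $U\psi_i'$ have the same optimal decision values $h^\star$.

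Take $R$ copies of each $\psi_i$, and use the Schur–Weyl decomposition $(\mathbb C^D)^{\otimes MR}=\bigoplus_\pi\mathcal Q_\pi^D\otimes\mathcal P_\pi$. Measure $\pi$ and discard $\mathcal Q_\pi^D$. What remains is determined by the expectation values of the permutation operators, which are products of Gram entries. It is therefore the same for $\psi$ and $\psi'$, and in particular $\pi$ has at most $M$ rows. Appending the maximally mixed state on $\mathcal Q_\pi^M$ produces

$$\mathbb E_U\bigotimes_i\big(U|\psi_i'\rangle\langle\psi_i'|U^\dagger\big)^{\otimes R},$$

where $U$ is Haar distributed. Run the algorithm of Appendix B.1 on this state, in dimension $M$ and with accuracy $\varepsilon/8$. With $\mathcal O(M^4/\varepsilon^4)$ evaluations, it returns numbers $\hat h_i$ within $\varepsilon/8$ of $h_i^\star$, with probability at least $0.9$.

By (8) and a union bound, a further $\mathcal O(D/\varepsilon^2)$ copies per state give estimates $\hat\rho_i$ with $\|\hat\rho_i-|\psi_i\rangle\langle\psi_i|\|_1\le\varepsilon/8$ for all $i$, again with probability at least $0.9$. Output any $O\in\mathcal C$ such that $|\operatorname{tr}O\hat\rho_i-\hat h_i|\le\varepsilon/4$ for all $i$. On the two events, $O^\star$ is feasible and every feasible $O$ is $\varepsilon$-accurate. ∎

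## C Justification of Theorem 9

The ansatz applies $R_y(\theta_1)$ and $R_y(\theta_2)$ to the first two of five qubits, followed by a fixed permutation of the computational basis. The permutation adds a Boolean function of the first four bits to the fifth. We choose this function so that the input $|a,b,s,t,0\rangle$ ends with even parity exactly when

$$(a=0\ \text{or}\ s=1)\quad\text{and}\quad(b=0\ \text{or}\ t=1).$$

The training set, with the idle qubit included, is

$$\big(R_y(-\alpha_1)|0\rangle\otimes|0010\rangle,+1\big),\qquad\big(|0\rangle\otimes R_y(-\alpha_2)|0\rangle\otimes|100\rangle,+1\big),\qquad\big(|00000\rangle,-1\big).$$

With $u_j=\cos^2(\theta_j/2)$, the loss is

$$-\ln\cos^2\frac{\theta_1-\alpha_1}2-\ln\cos^2\frac{\theta_2-\alpha_2}2-\ln(1-u_1u_2),$$

and $h_j=\cos(\theta_j-\alpha_j)$ for $j=1,2$.

First take $(\alpha_1,\alpha_2)=(\alpha,0)$ with $0<\alpha<1$. A stationary point of finite loss satisfies

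$$\tan\frac{\theta_1-\alpha}2=\frac{u_2\sin\theta_1}{2(1-u_1u_2)},\qquad(1-2u_1u_2)\sin\theta_2=0 .$$

If $u_1u_2=1/2$, the first equation becomes $\tan\frac{\theta_1-\alpha}2=\tan\frac{\theta_1}2$, which is impossible. So $\sin\theta_2=0$, and finiteness of the loss gives $u_2=1$. The first equation then reads $\tan\frac{\theta_1-\alpha}2=\cot\frac{\theta_1}2$, that is, $\cos(\theta_1-\alpha/2)=0$. Every stationary point of finite loss thus has $|h_1|=\sin(\alpha/2)$ and $h_2=1$.

By symmetry, for $(\alpha_1,\alpha_2)=(0,\alpha)$ every such point has $h_1=1$. At fixed parameters, $h_1$ differs between the two training sets by at most $\alpha$. If $2\varepsilon+3\alpha/2<1$, no output is therefore $\varepsilon$-accurate for both.

An algorithm with budget $N$ can be simulated from $N$ copies of each state. Its output distributions on the two training sets are thus within $\sqrt{2N}\sin(\alpha/2)$ in total variation. For small enough $\alpha$ this is below $1/3$, so on one of the two sets the success probability is below $2/3$. ∎
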